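# Differential Dynamic Programming for Rigid-Body Systems in Nearly Quadratic Time per Step

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trajectory optimizers for robots differentiate the dynamics and then run a Riccati recursion on the derivatives. For a kinematic tree with $N$ bodies, analytical methods have reduced the first task to $O(N^2)$ operations per time step, while the second still takes $O(N^3)$. This paper closes the gap up to logarithmic factors. A deterministic algorithm performs a complete iteration of Differential Dynamic Programming, including the second-order dynamics terms and the feedback rollout, in $TN^2\,\mathrm{polylog}(NT\kappa/\varepsilon)$ arithmetic operations. Here $T$ is the horizon, $\kappa$ bounds the conditioning, and $\varepsilon$ is the accuracy of each update. The algorithm uses no fast matrix multiplication, and it applies the feedback gains without forming them. Two reductions complement the result. Under the online matrix–vector conjecture, the exponent 2 is optimal for running the feedback policy. Under the combinatorial 4-clique conjecture, combinatorial algorithms that output the gains need essentially cubic time per step.

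## I. Introduction

Differential Dynamic Programming (DDP) [2] and its Gauss–Newton variant iLQR [3] are standard tools for whole-body motion planning, and much effort has gone into the derivatives that they consume. Building on [4], [5], Singh, Russell and Wensing [1] found closed forms for the partial derivatives of inverse dynamics with general joints. They used these forms to differentiate forward dynamics in $O(N^2)$ operations. The second-order terms of DDP are available at the same cost [6], and refinements continue to appear [7], [8].

These advances leave the order of an iteration unchanged, because the Riccati recursion multiplies and factors dense matrices at every time step (Table I). Reformulation [9] and parallelization [10] reduce its running time, but the work remains cubic. To my knowledge, the best previous worst-case bound comes from running the dense recursion with fast matrix multiplication, whose exponent is denoted $\omega$.

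| Method | Operations per time step | Scope |
|---|---|---|
| Dense Riccati recursion [2], [3], [6] | $O(N^3)$, or $N^{\omega+o(1)}$ | Full iteration, explicit gains |
| Truncated Riccati matrices [11]–[13] | Depends on rank or decay | Compressible or localized solutions |
| Nested dissection [14] | $O(N^2)$ for a chain | One open-loop linear system |
| **This paper** | $N^2\cdot$ polylog | Full iteration, implicit gains |

*Table I: Approaches to the linear algebra of trajectory optimization.*

For spatially distributed systems, Riccati solutions can often be approximated by structured matrices [11]–[13]. This is not always possible for a robot with time-varying costs. Appendix B gives a serial chain whose value Hessian encodes an arbitrary $0/1$ matrix in an off-diagonal block.

Nested dissection [14] on the grid of bodies and time steps quickly solves one linear system that is known in advance. DDP requires more. The Hessian at each stage depends on the solution of the later stages, and each gain acts on a state that becomes known only during the rollout. An iteration therefore involves $T$ different tail problems, which must be answered one at a time.

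This paper shows that all of them can be answered for nearly the cost of writing down the derivatives (Theorem 2). Two facts make this possible. First, the derivatives have bounded rank across every joint, as the closed forms of [1] display. Second, the Schur complement at a fixed time changes monotonically as stages are added. A preconditioner for it can then fail only $O(N\log\chi)$ times in total, where $\chi$ is the condition number. Theorem 3 gives the two lower bounds.

The idea of repairing a preconditioner by a rank-one update whenever an iteration stalls, and charging the repair to a determinant, is due to Dunagan and Harvey [15]. Vladu [16] extended it to slowly changing Hessians and inexact products. Lemma 3 is a variant for monotone changes of any size. The partition of the horizon follows Bentley and Saxe [17], and dynamic hierarchies of Schur complements have been used for Laplacians in [18]. The contribution here is to identify the monotonicity in DDP and to exploit it at every time scale.

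## II. DDP for Rigid-Body Systems

**Optimal Control:** Consider a kinematic tree with a fixed or floating base and up to six degrees of freedom per joint. Any joint may be unactuated. The dynamics are $x_{t+1}=f_t(x_t,u_t)$, and the cost is $\sum_{t<T}\ell_t(x_t,u_t)+\ell_T(x_T)$. Each joint uses local coordinates centered on a feasible nominal trajectory, so the nominal states and controls are zero. All derivatives are taken there, and $F_t=[A_t\ \ B_t]$ is the Jacobian of $f_t$.

**Backward and Forward Sweeps:** Start from $P_T=\nabla^2\ell_T$ and $p_T=\nabla\ell_T$. For $t=T-1,\dots,0$, the backward sweep sets

$$
g_t=\nabla(\ell_t+p_{t+1}^\top f_t),\qquad H_t=\nabla^2(\ell_t+p_{t+1}^\top f_t),\qquad Q_t=H_t+F_t^\top P_{t+1}F_t, \tag{1}
$$

$$
G_t=Q_t^{uu},\qquad K_t=-G_t^{-1}Q_t^{ux},\qquad P_t=Q_t^{xx}-K_t^\top G_tK_t, \tag{2}
$$

$$
k_t=-G_t^{-1}g_t^u,\qquad p_t=g_t^x+K_t^\top g_t^u. \tag{3}
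$$

Superscripts select state and control blocks. In iLQR, $H_t=\nabla^2\ell_t$. In either method a diagonal regularizer may be added to $H_t$. A forward sweep with step length $\alpha$ computes, for $t=0,\dots,T-1$,

$$
u_t=\alpha k_t+K_tx_t. \tag{4}
$$

The state $x_t$ may depend on earlier controls in any way. This covers both the nonlinear rollout and the execution of the policy under disturbances.

**Accuracy:** The sweeps are *$\varepsilon$-accurate* if both equations in (3) hold up to errors of norm at most $\varepsilon\|g_t^u\|$, and (4) holds up to $\varepsilon\|x_t\|$. The quantities in (1) and (2) are defined exactly from the computed vectors $p_{t+1}$, although they need not be formed. Norms are Euclidean, $0<\varepsilon\le1/2$, and $N,T\ge2$. Operations are exact real arithmetic, square roots, comparisons and the elementary functions of the model.

**Assumption 1.** A number $\kappa\ge2$ is known such that, in every $\varepsilon$-accurate backward sweep, $G_t\succ0$ and the following matrices have norm at most $\kappa$:

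$$
F_t,\quad H_t,\quad P_t,\quad G_t^{-1},\quad \Phi_{s,t}=(A_{s-1}+B_{s-1}K_{s-1})\cdots(A_t+B_tK_t)\quad(s\ge t).
$$

Only $\log\kappa$ will enter the cost, and $H_t$ may be indefinite. For iLQR these matrices do not depend on the errors. For DDP, continuity shows that the assumption holds for sufficiently small $\varepsilon$ if the exact sweep satisfies it with $\kappa/2$.

## III. Rank Structure of the Derivatives

**Notation:** The *order* of an $n\times n$ matrix is the largest rank of an off-diagonal block obtained by splitting the indices into $\{1,\dots,i\}$ and $\{i+1,\dots,n\}$. Matrices of small order are called quasiseparable. The following facts hold for $1\le r\le n$ [20]–[22].

- **P1.** A matrix of order $O(r)$ has a sequentially semiseparable representation with $O(nr)$ numbers. The representation can be found from the entries in $O(n^2r)$ operations and applied to a vector in $O(nr)$.
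- **P2.** Sums, products and transposes of such matrices, and inverses of positive definite ones, have order $O(r)$. Their representations can be computed, and compressed to their true order, in $O(nr^2)$ operations.

A matrix with a bounded number of $n\times n$ blocks is treated in the same way after interleaving its coordinates.

**Connectivity:** Split bodies into rigidly attached pieces so that each has at most two children. This changes $N$ by a constant factor. Number the bodies depth first, entering the smaller subtree first. Let $w$ be the largest number of joints between the first $i$ bodies and the rest, over all $i$. Then

$$
w\le\min\{\text{number of leaves},\ 2+\log_2N\}. \tag{5}
$$

Indeed, these joints lead to disjoint subtrees. At most two start at body $i$. Every other one starts at a distinct ancestor whose smaller subtree contains $i$, and the subtree size at least doubles at each such ancestor.

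Add dummy states with zero dynamics and cost, and dummy controls with unit cost, so that every body has 12 of each. Then $z_t=(x_t,u_t)$ has dimension $n=24N$. Its coordinates are ordered by body.

**Dynamics:** When body $j$ is an ancestor of body $i$, the closed form of [1] can be written, in the notation of that paper, as

$$
\frac{\partial\boldsymbol\tau_i}{\partial\boldsymbol q_j}=\begin{bmatrix}2\boldsymbol S_i^\top\boldsymbol B_i^C&\boldsymbol S_i^\top\boldsymbol I_i^C\end{bmatrix}\begin{bmatrix}\dot{\boldsymbol\Psi}_j\\ \ddot{\boldsymbol\Psi}_j\end{bmatrix}.
$$

One factor depends only on $i$ and the other only on $j$, so the block across any joint has rank at most 12. A similar bound holds for all the stage data.

Call a map *tree-local* if it is evaluated by a straight-line program of smooth operations with the following properties. Every scalar is assigned to a body, each body holds $O(1)$ scalars, and each operation reads only its own and adjacent bodies. The recursive Newton–Euler and articulated-body algorithms [19] have this form. So do explicit Runge–Kutta and semi-implicit Euler steps built from them, including smooth contact forces between bodies and the environment. Tree-local costs include sums of terms in the pose, velocity, acceleration and torque of individual bodies. They also include functions of boundedly many such sums, such as the center of mass.

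**Lemma 1.** *If $f_t$ and $\ell_t$ are tree-local, then $A_t$, $B_t$, $H_t$ and $P_T$ have order $O(w)$. Given $p_{t+1}$, the vector $g_t$ and the representations of these matrices cost $O(wN^2)$ operations.*

*Proof.* Split the bodies after number $i$ and perturb the inputs on one side. Only $O(w)$ scalars of that side are read by the other side, and their first-order variations determine all variations there. Hence the Jacobian of a tree-local map has order $O(w)$. A split within a body changes the rank by $O(1)$.

The reverse-mode gradient of a tree-local scalar function is tree-local, with each adjoint assigned to the body of its variable. Hessians therefore also have order $O(w)$. Each matrix is obtained from $O(N)$ directional derivatives of cost $O(N)$, and P1 applies. ∎

## IV. Applying the Gains without Forming Them

This section solves a problem about block tridiagonal matrices and then reduces DDP to it. The two conclusions are Theorem 1 and Lemma 4.

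### A. Building Blocks

Let $W$ be a symmetric block tridiagonal matrix whose blocks are $n\times n$ and have order at most $r$, where $1\le r\le n$ and $n\ge2$. Its block indices $1,\dots,T$ are called *slices*. Assume that

$$
\chi^{-1}I\preceq W\preceq I,\qquad \chi\ge\max(n,10).
$$

For an interval $\mathcal I$ of slices, let $W[\mathcal I]$ be the principal submatrix, and let $\partial\mathcal I$ consist of the first and last slices. For $S\subseteq\mathcal I$, let $\mathrm{Sc}(\mathcal I,S)$ be the Schur complement of $W[\mathcal I]$ onto $S$. The *pivots* of $W$ are $\Sigma_m=\mathrm{Sc}([1,m],\{m\})$.

In the *pivot problem*, a position $m$ first ascends from $1$ to $T$, with only $W[1,m]$ known at position $m$. Descending passes from $T$ to $1$ may follow. At each position, $O(1)$ queries ask for a product $\Sigma_m^{-1}c$. Both the blocks and the queries may depend on earlier answers.

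**Lemma 2.**

1. *$\mathrm{Sc}(\mathcal I,S)$ has spectrum in $[\chi^{-1},1]$.*
2. *If $\mathcal I\subseteq\mathcal I'$, then $\mathrm{Sc}(\mathcal I',S)\preceq\mathrm{Sc}(\mathcal I,S)$.*
3. *Every block of $\mathrm{Sc}(\mathcal I,S)$ has order at most $3r|\mathcal I|$.*
4. *Let $\mathcal I,\mathcal I'$ be disjoint adjacent intervals, and let $S\subseteq\partial\mathcal I\cup\partial\mathcal I'$. Then $\mathrm{Sc}(\mathcal I,\partial\mathcal I)$ and $\mathrm{Sc}(\mathcal I',\partial\mathcal I')$ can be merged into $\mathrm{Sc}(\mathcal I\cup\mathcal I',S)$ in $O(n\min\{n,r|\mathcal I\cup\mathcal I'|\}^2)$ operations.*

*Proof.* The inverse of $\mathrm{Sc}(\mathcal I,S)$ is a principal submatrix of $W[\mathcal I]^{-1}$, which gives part 1. The value $y^\top\mathrm{Sc}(\mathcal I,S)y$ is the minimum of $z^\top Wz$ over vectors supported on $\mathcal I$ that equal $y$ on $S$. This gives part 2.

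For part 3, split every slice after its $i$-th coordinate. The resulting off-diagonal block of $W[\mathcal I]$ has rank at most $3r|\mathcal I|$. Inverting a positive definite matrix $Y$ preserves this rank, since $(Y^{-1})_{12}=-Y_{11}^{-1}Y_{12}(Y^{-1})_{22}$. Passing to a principal submatrix cannot increase it. Now invert, restrict to $S$, and invert again.

For part 4, the interior of each interval is coupled only to its own ends. The Schur complement onto $\partial\mathcal I\cup\partial\mathcal I'$ therefore consists of the two given matrices and one coupling block of $W$. It has at most four slices. Eliminate those outside $S$, using P2 and part 3. ∎

### B. Solving with a Monotone Matrix

Let $M$ be a symmetric $d\times d$ matrix with $d\le2\chi$ and $\chi^{-1}I\preceq M\preceq I$. Between calls, $M$ may change within these bounds. It either always decreases ($\sigma=1$) or always increases ($\sigma=-1$) in the semidefinite order. Suppose a routine is available with

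$$
\|\mathrm{Product}(v)-Mv\|\le\beta\|v\|,\qquad 0<\beta\le\chi^{-9}.
$$

Set $L=\lceil\log_2(1/\beta)\rceil$. Algorithm 1 keeps a matrix $X$ from one call to the next, starting from the exact inverse of the first $M$.

> **Algorithm 1:** $\mathrm{Monotone}(c)$
>
> 1. Set $z=0$ and $e=c$.
> 2. Repeat $L$ times:
>    - Compute $v=Xe$, $\ e'=e-\mathrm{Product}(v)$, $\ s=e^\top Xe$ and $s'=e'^\top Xe'$.
>    - If $s'\le s/4$, set $z\leftarrow z+v$ and $e\leftarrow e'$.
>    - Otherwise make the *correction* $X\leftarrow X+\dfrac{\sigma Xe'e'^\top X}{4\sqrt{ss'}-\sigma s'}$, optionally *reset* $X\leftarrow M^{-1}$, and restart at line 1.
> 3. Return $z$.

**Lemma 3.** *Algorithm 1 makes at most $10d\ln(4\chi)$ corrections over all its calls. Every call returns $z$ with $\|Mz-c\|\le5\chi\beta\|c\|$.*

*Proof.* Write $D=X^{-1}$. After $U$ corrections, put $\delta=8\beta^2\chi U$. We show that, as long as $U\le\chi^8/8$, and hence $\delta\le\beta$,

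$$
Y:=\sigma(D-M)+\delta I\succeq0,\qquad (2\chi)^{-1}I\preceq D\preceq2I. \tag{6}
$$

This holds initially and after a reset, and changes of $M$ preserve it.

Consider a correction, and put $\gamma=\sqrt{ss'}$. Here $s>0$, since $s=0$ forces $e'=0$. Thus $\gamma>s/2$. Define

$$
D'=D-\sigma\,e'e'^\top/(4\gamma).
$$

Since $e=Dv$, we have $\sigma e'=Yv+\xi$ with $\|\xi\|\le2\beta\|v\|$. Also $\|v\|^2\le2\chi s\le4\chi\gamma$, and $|v^\top e'|=|e^\top Xe'|\le\gamma$. It follows that

$$
v^\top Yv\le\gamma+8\beta\chi\gamma\le2\gamma.
$$

The Cauchy–Schwarz inequality gives $Yvv^\top Y\preceq(v^\top Yv)Y$, so

$$
e'e'^\top\preceq2Yvv^\top Y+2\xi\xi^\top\preceq4\gamma\,(Y+8\beta^2\chi I).
$$

This is the first part of (6) for $D'$, with the new value of $\delta$. If $\sigma=1$, then $M-\beta I\preceq D'\preceq D$. If $\sigma=-1$, then $D\preceq D'\preceq M+\beta I$. The second part of (6) follows in both cases. In particular $D'\succ0$, and the Sherman–Morrison formula shows that the corrected $X$ is its inverse.

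By (6), the potential $\varphi=\sigma\ln\det D$ stays in an interval of length $d\ln(4\chi)$. A correction multiplies $\det D$ by $1-\sigma\sqrt{s'/s}/4$, so it lowers $\varphi$ by at least $\ln(9/8)>0.11$. Equation (6) also gives $\sigma(D-M)\succeq-\beta\chi M$, so a reset raises $\varphi$ by at most $2d\beta\chi<0.01$. Hence $U\le10d\ln(4\chi)$, and the limit $\chi^8/8$ is never reached.

In the final run of line 2, the values of $s$ satisfy $s_i\le4^{-i}\,2\chi\|c\|^2$ for $i\ge0$. The vectors $v$ therefore have total norm at most $4\chi\|c\|$, and the final $e$ has norm at most $2\sqrt\chi\,\beta\|c\|$. The true residual $c-Mz$ differs from $e$ by the sum of the product errors, which has norm at most $4\chi\beta\|c\|$. ∎

### C. Algorithm for the Pivot Problem

Lemma 3 needs products with $M$. When $M$ is a Schur complement, each product requires a solve on the eliminated slices. The same method supplies that solve on a shorter time scale. Set

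$$
\eta=\varepsilon\chi^{-10},\qquad\beta=\chi\eta,\qquad b=4L+8,\qquad h_j=b^j,\qquad r_j=\min(n,h_{j+1}r).
$$

Let $J\ge0$ be the least integer with $h_Jr\ge n$. Then $J=O(\log n)$ and $h_J\le bn$. The numbers $r_0,\dots,r_J$ grow geometrically, except that the last two equal $n$.

At position $m$, let $a_j=h_j\lfloor m/h_j\rfloor$ for $j\le J$, and let $a_{J+1}=0$. The intervals $\mathcal I_j=(a_{j+1},a_j]$ partition $[1,m]$, and some may be empty. Define

$$
C_j=\mathrm{Sc}(\mathcal I_j,\partial\mathcal I_j),\qquad M_j=\mathrm{Sc}((a_{j+1},m],\partial\mathcal I_j),\qquad R_j=\mathrm{Sc}\Big((a_{j+1},m],\bigcup_{i\le j}\partial\mathcal I_i\Big).
$$

The interior of each interval meets only its own ends, so

$$
R_j=\begin{bmatrix}C_j&E_j\\E_j^\top&R_{j-1}\end{bmatrix},\qquad M_j=C_j-E_jR_{j-1}^{-1}E_j^\top. \tag{7}
$$

Here $E_j$ is the block of $W$ joining slices $a_j$ and $a_j+1$, padded with zeros, and $\|E_j\|\le1$. Terms involving an empty matrix, such as $R_{-1}$, are omitted.

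An *epoch* of level $j$ is a maximal run of positions with the same $a_j>0$. A pass contains at most $T/h_j$ of them. During an epoch, $\mathcal I_j$ and $C_j$ are fixed. By Lemma 2, $M_j$ decreases in the ascending pass and increases in a descending pass.

Each epoch with $\mathcal I_j\ne\emptyset$ runs its own copy $\mathrm{Monotone}_j$ of Algorithm 1 for $M_j$, using

$$
\mathrm{Product}(v)=C_jv-E_j\,\mathrm{Solve}_{j-1}(E_j^\top v).
$$

This copy resets after every $r_j$ corrections. Its matrix $X$ is stored as a matrix of order $O(r_j)$ plus at most $r_j$ rank-one terms. The routine $\mathrm{Solve}_j$ is block elimination followed by one round of iterative refinement.

> **Algorithm 2:** $\mathrm{Solve}_j(c)$
>
> 1. If $R_j$ is empty, return the empty vector. If $\mathcal I_j$ is empty, return $\mathrm{Solve}_{j-1}(c)$.
> 2. Set $z=\mathrm{Block}_j(c)$, and return $z+\mathrm{Block}_j(c-R_jz)$.
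>
> $\mathrm{Block}_j(c)$, with $c=(c_1,c_2)$ split as in (7):
>
> 1. $y=\mathrm{Solve}_{j-1}(c_2)$.
> 2. $z_1=\mathrm{Monotone}_j(c_1-E_jy)$.
> 3. $z_2=\mathrm{Solve}_{j-1}(c_2-E_j^\top z_1)$. Return $(z_1,z_2)$.

Slice $m$ is always among the slices of $R_J$. To answer a query $c$, place $c$ in that slice and zeros elsewhere, call $\mathrm{Solve}_J$, and return slice $m$ of the result.

**Theorem 1.** *Let $\lambda=\log(\chi/\varepsilon)$. Every answer is within $\varepsilon\|c\|$ of $\Sigma_m^{-1}c$. Each pass takes $O(Tn^2r\lambda^3\log n)$ operations, and the memory used is $O(n^2+Tnr\lambda\log n)$.*

*Proof.* **Accuracy.** We show by induction on $j$ that

$$
\|R_j\,\mathrm{Solve}_j(c)-c\|\le\eta\|c\|. \tag{8}
$$

The empty case is trivial. If (8) holds at level $j-1$, the products at level $j$ have relative error at most $\chi\eta=\beta$, so Lemma 3 applies. Take $\|c\|\le1$ in $\mathrm{Block}_j$; all the following bounds scale with $\|c\|$. Then

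$$
\|y\|\le2\chi,\qquad\|c_1-E_jy\|\le3\chi,\qquad\|z_1\|\le6\chi^2.
$$

The second block of the residual, $e_2=E_j^\top z_1+R_{j-1}z_2-c_2$, has norm at most $7\chi^2\eta$. By (7), the first block equals

$$
\big[M_jz_1-(c_1-E_jy)\big]+E_j(R_{j-1}^{-1}c_2-y)+E_jR_{j-1}^{-1}e_2.
$$

Its norm is at most $(15\chi^3+\chi+7\chi^3)\eta$. Thus $\mathrm{Block}_j$ has relative residual at most $25\chi^3\eta$. Two rounds give $(25\chi^3\eta)^2\le\eta$, which proves (8). The diagonal block of $R_J^{-1}$ at slice $m$ is $\Sigma_m^{-1}$, so each answer has error at most $\chi\eta\|c\|\le\varepsilon\|c\|$.

**Exact computations.** Suppose an epoch of level $j$ begins at position $m$ of the ascending pass, with $\mathcal I_j$ nonempty. Then $\mathcal I_j$ is the union of slice $m$ and the intervals $\mathcal I_0,\dots,\mathcal I_j$ of position $m-1$. Merging them in this order gives $C_j$ in $\sum_{i\le j}O(nr_i^2)=O(nr_j^2)$ operations. Every $C_j$ is stored for the descending passes.

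At any position, merging $C_0,\dots,C_j$ likewise gives $M_j$, and then its inverse, in $O(nr_j^2)$ operations. Since $r_j^2\le nbh_jr$, starting all epochs of one level costs $O(Tn^2br)$. Resets cost $O(nr_j)$ per correction on average. The stored matrices occupy $(T/h_j)\,O(nr_j)=O(Tnbr)$ numbers per level, and the working space is $O(n^2)$.

**Iterations.** In one pass, let $V_j$ count the calls to $\mathrm{Solve}_j$, and let $U_j$ count the corrections at level $j$. Lemma 3 gives

$$
h_jU_j\le20\,Tn\ln(4\chi).
$$

At level $j$, the loop body of Algorithm 1 runs at most $L(2V_j+U_j)$ times. Therefore

$$
V_{j-1}\le4V_j+L(2V_j+U_j)=\tfrac b2V_j+LU_j.
$$

Multiplying by $h_{j-1}=h_j/b$ yields

$$
h_{j-1}V_{j-1}\le\tfrac12h_jV_j+5\,Tn\ln(4\chi).
$$

At the top level, $h_JV_J=O(bnT)$. Since $b$ and $L$ are $O(\lambda)$, we obtain $h_j(V_j+U_j)=O(Tn\lambda)$ at every level.

Each of $X$, $C_j$, $E_j$ and $R_j$ can be applied in $O(nr_j)$ operations, using (7) recursively for $R_j$. Excluding recursive calls, the work at level $j$ is thus

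$$
O\big(L(V_j+U_j)\,nr_j\big)=O\Big(\lambda\cdot\frac{Tn\lambda}{h_j}\cdot nbh_jr\Big)=O(Tn^2r\lambda^3).
$$

Summing over the $O(\log n)$ levels completes the proof. ∎

### D. Relating Pivots and Feedback Gains

The dynamics constraints are removed by a penalty. A large penalty weight is affordable because Theorem 1 depends only on the logarithm of the condition number.

Add a dummy final control, with $H_T=\mathrm{diag}(P_T,I)$, $F_T=0$, $G_T=I$ and $K_T=0$. For $\rho\ge1$, consider the quadratic form

$$
\mathcal W_t(z_t,\dots,z_T)=\sum_{s=t}^T\big(z_s^\top H_sz_s+\rho\|d_s\|^2\big), \tag{9}
$$

where $d_t=x_t$ and $d_s=x_s-F_{s-1}z_{s-1}$ for $s>t$. Its matrix is block tridiagonal. The diagonal block at time $s$ and the block coupling $s$ to $s+1$ are

$$
H_s+\rho F_s^\top F_s+\rho\,\mathrm{diag}(I,0)\qquad\text{and}\qquad-\rho F_s^\top[I\ \ 0]. \tag{10}
$$

These blocks do not depend on $t$. Hence $\mathcal W_t$ extends $\mathcal W_{t+1}$ by one slice, which is known as soon as $p_{t+1}$ is known. Let $\widehat\Sigma_t$ be the Schur complement of $\mathcal W_t$ onto $z_t$.

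**Lemma 4.** *There is an absolute constant $c_0\ge1$ with the following property. Suppose the bounds of Assumption 1 hold for stages $t,\dots,T$, and let $\rho=(\kappa T/\varepsilon)^{c_0}$. Then $\mathcal W_t$ has spectrum in $[\rho^{-2},\rho^2]$, and*

$$
\big\|(\widehat\Sigma_t^{-1})^{uu}-G_t^{-1}\big\|\le\varepsilon/2,\qquad\big\|\rho(\widehat\Sigma_t^{-1})^{ux}-K_t\big\|\le\varepsilon/2.
$$

The derivation is in Appendix A.

## V. Results

### A. Correctness and Runtime of a DDP Iteration

**Theorem 2.** *Consider a kinematic tree with $N$ bodies and tree-local dynamics and costs, under Assumption 1. Let $\Lambda=\log(NT\kappa/\varepsilon)$. A deterministic algorithm performs an $\varepsilon$-accurate backward sweep of DDP or iLQR, and each subsequent forward sweep, in*

$$
O(w\,TN^2\Lambda^3\log N)
$$

*operations, with memory $O(N^2+wTN\Lambda\log N)$. Here $w=O(\log N)$ for every tree, and $w=O(1)$ for trees with a bounded number of leaves.*

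*Proof.* Apply Theorem 1 to $\mathcal W_0/\rho^2$, with time $t$ as slice $T-t+1$ and with $\chi=\max(\rho^4,n)$. By Lemma 1 and P2, the blocks (10) have order $O(w)$ and cost $O(wN^2)$ operations per stage. After the scaling is undone, a query returns $\widehat\Sigma_t^{-1}c$ with error at most $\varepsilon\rho^{-2}\|c\|$.

The backward sweep is the ascending pass. Suppose the stages after $t$ were computed $\varepsilon$-accurately. Form $g_t$ and the new blocks from $p_{t+1}$. Assumption 1 and Lemma 4 give the spectral bounds that Theorem 1 requires of the matrix revealed so far. Query $c=(0,g_t^u)$, and let $(z^x,z^u)$ be the answer. Set

$$
k_t=-z^u,\qquad p_t=g_t^x+\rho z^x.
$$

By Lemma 4 and symmetry, both errors in (3) are at most $(\varepsilon/2+\varepsilon/\rho)\|g_t^u\|\le\varepsilon\|g_t^u\|$. This continues the induction.

A forward sweep is a descending pass. On receiving $x_t$, query $c=(\rho x_t,0)$ and return $u_t=\alpha k_t+z^u$. The error in (4) is at most $(\varepsilon/2+\varepsilon/\rho)\|x_t\|\le\varepsilon\|x_t\|$. Finally, $\lambda=O(\Lambda)$, and (5) bounds $w$. ∎

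For $T\ge N$, the memory per time step is nearly linear in $N$, although a single gain matrix has $\Theta(N^2)$ entries. The proof uses mechanics only through Lemma 1. It therefore applies, with $r$ in place of $w$, to any time-varying linear-quadratic problem that has data of order $r$ and satisfies Assumption 1.

### B. Lower Bounds for Running and Forming the Policy

In the *online matrix–vector problem* (OMv), a Boolean $\nu\times\nu$ matrix must be multiplied by $\nu$ vectors. Each product is due before the next vector arrives. The OMv conjecture excludes total time $O(\nu^{3-\delta})$ for every $\delta>0$, even after polynomial preprocessing [23].

The *combinatorial 4-clique conjecture* excludes finding a 4-clique in a $\nu$-vertex graph in time $O(\nu^{4-\delta})$ by combinatorial algorithms [24]. This customary, informal class omits fast matrix multiplication, which does give faster clique algorithms [25].

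**Theorem 3.** *Restrict attention to serial chains with linear dynamics, convex quadratic tree-local costs, $T=O(N)$, $\kappa=O(N^4)$ and $\varepsilon=N^{-21}$.*

*(a) Let $0<\delta<1$. Suppose that, after polynomial preprocessing, an $\varepsilon$-accurate forward sweep on externally supplied states takes time $O(TN^{2-\delta})$. Then OMv can be solved in time $O(\nu^{3-\delta})$ after polynomial preprocessing.*

*(b) Let $\gamma\ge2$. Suppose that all entries of $K_0,\dots,K_{T-1}$ can be computed within $\varepsilon$ in time $O(TN^\gamma)$. Then 4-cliques can be detected in time $O(\nu^{1+\gamma})$.*

The reductions are given in Appendix B. They use $O(\log N)$-bit numbers and no fast matrix multiplication. They are valid both in the arithmetic model of Theorem 2 and on the word RAM, where the conjectures are usually stated.

Under these conjectures, part (a) shows that the exponent in Theorem 2 is optimal. Part (b) shows that a combinatorial algorithm must leave the gains implicit to improve on the exponent 3. Part (a) uses disturbances, so it does not settle the complexity of an undisturbed rollout.

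## VI. Conclusions

A complete DDP iteration for an articulated robot can be performed in $N^2$ operations per time step, up to logarithmic factors. This matches the order of the derivative algorithms of [1] and [6]. The result allows floating bases, underactuation and indefinite stage Hessians, and it does not require the value Hessian to be compressible.

The bound is asymptotic and counts exact arithmetic operations. The algorithm has not been implemented, and its floating-point behavior is not analyzed here. Its logarithmic factors are large, so no speedup is claimed for robots with a few dozen joints.

## Appendix

### A. Pivots of the Penalized Problem: Proof of Lemma 4

Write $\pi$ for any bound of the form $(\kappa T)^{O(1)}$ that is independent of $\rho$. By (1) and (2), $\|G_s\|$ and $\|K_s\|$ are at most $\pi$. Put $v_s=u_s-K_sx_s$ for $s\ge t$. Then

$$
x_s=\Phi_{s,t}d_t+\sum_{i=t+1}^s\Phi_{s,i}(d_i+B_{i-1}v_{i-1}).
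$$

The change of variables $z\mapsto(d,v)$ and its inverse therefore have norm at most $\pi$. Completing the square in $z_s^\top Q_sz_s$ gives

$$
z_s^\top H_sz_s=x_s^\top P_sx_s+v_s^\top G_sv_s-(x_{s+1}-d_{s+1})^\top P_{s+1}(x_{s+1}-d_{s+1}),
$$

with the last term absent when $s=T$. Summing over $s$ and using $x_t=d_t$, we obtain

$$
\mathcal W_t=\sum_{s=t}^T\Big[\rho\|d_s\|^2+v_s^\top G_sv_s+d_s^\top P_s(2x_s-d_s)\Big]. \tag{11}
$$

In the variables $y_s=(\rho^{1/2}d_s,\,G_s^{1/2}v_s)$, this form has matrix $I+\Xi$, where $\Xi$ represents the last terms of (11). Each of those terms contains a factor $d_s$, so $\|\Xi\|\le\pi\rho^{-1/2}$. For large $c_0$ this is at most $1/2$. The spectrum of $\mathcal W_t$ then lies in $[1/\pi,\pi\rho]\subseteq[\rho^{-2},\rho^2]$.

If $y_s=0$ for all $s>t$, the last terms of (11) reduce to $d_t^\top P_td_t$. Hence the diagonal block $\Xi_{tt}$ has norm at most $\kappa/\rho$. The identity

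$$
(I+\Xi)^{-1}=I-\Xi+\Xi^2(I+\Xi)^{-1}
$$

now shows that the $(t,t)$ block of the inverse is $I+\Delta$, with $\|\Delta\|\le\pi/\rho$. The vector $z_t$ depends only on $y_t$, through $z_t=\Upsilon y_t$. Thus

$$
\widehat\Sigma_t^{-1}=\Upsilon(I+\Delta)\Upsilon^\top,\qquad\Upsilon=\begin{bmatrix}\rho^{-1/2}I&0\\\rho^{-1/2}K_t&G_t^{-1/2}\end{bmatrix}.
$$

The $uu$ block is within $\pi/\rho$ of $G_t^{-1}$, and the $ux$ block is within $\pi\rho^{-3/2}$ of $K_t/\rho$. A sufficiently large absolute constant $c_0$ gives both estimates. ∎

### B. A Hard Serial Chain: Proof of Theorem 3

**Robot:** Let $Z\in\{0,1\}^{\nu\times\nu}$ with $\nu$ large, and set $N=2\nu$, $T=3\nu$ and $\mu=N^{-10}$. Connect $N$ unit masses in series by prismatic joints along one horizontal axis. The mass matrix is $\mathbf M=\mathbf L^\top\mathbf L$, where $\mathbf L$ is the lower triangular matrix of ones. Thus $\|\mathbf M\|\le N^2$, and $\mathbf M^{-1}$ is tridiagonal with norm at most 4. A semi-implicit Euler step of unit length is

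$$
\dot q^+=\dot q+\mathbf M^{-1}u,\qquad q^+=q+\dot q^+.
$$

**Costs:** Take

$$
\ell_t=\tfrac12(q^+-\Theta_tq)^\top\Omega_t^{-1}(q^+-\Theta_tq),\qquad\ell_T=\tfrac12\mu\|q\|^2.
$$

For $0\le t\le\nu$, set $\Theta_t=I$ and $\Omega_t=\mathrm{diag}(I+D_t,I)$. For $t<\nu$, the diagonal matrix $D_t$ carries row $t+1$ of $Z$, and $D_\nu=0$.

For $t=\nu+s$ with $1\le s\le2\nu-1$, set $\Omega_t=I$ and let $\Theta_t$ be round $s$ of the following procedure. Start with registers $a_1,\dots,a_\nu,c_1,\dots,c_\nu$ in a row. In round $s$, replace every pair $(a_j,c_i)$ satisfying $i+\nu-j=s$ by $(c_i+Z_{ij}a_j,\ a_j)$, with each register keeping its name as it moves. Such a pair occupies positions $i+j-1$ and $i+j$ before the round. Hence $\Theta_t$ is tridiagonal, and the costs are tree-local.

Up to row and column permutations, every product of consecutive $\Theta_t$ has the form $\left[\begin{smallmatrix}I&0\\Z'&I\end{smallmatrix}\right]$ for a $0/1$ matrix $Z'$. Its norm is therefore at most $N$. The full product maps $(a,c)$ to $(c+Za,a)$, so its Gram matrix is

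$$
Y=\begin{bmatrix}I+Z^\top Z&Z^\top\\Z&I\end{bmatrix}.
$$

**Gains:** Along the zero trajectory, $k_t=0$ and $p_t=0$. Since $u$ can produce any $q^+$, the value function is $\frac12q^\top\Pi_tq$. The optimal update is $q^+=\Gamma_tq$, where

$$
\Gamma_t=(I+\Omega_t\Pi_{t+1})^{-1}\Theta_t,\qquad\Pi_t=\Theta_t^\top\Pi_{t+1}\Gamma_t,\qquad\Pi_T=\mu I.
$$

For $t\le\nu$ we have $\Gamma_t=I-\Omega_t\Pi_t$, and hence

$$
K_t=-\mathbf M\,[\,\Omega_t\Pi_t\ \ \ I\,]. \tag{12}
$$

The inequalities $0\preceq\Pi_t\preceq\Theta_t^\top\Pi_{t+1}\Theta_t$ give $\|\Pi_t\|\le\mu N^2$. Therefore $\Gamma_t=\Theta_t+O(\mu N^2)$, and products of consecutive $\Gamma_t$ have norm at most $N(1+O(\mu N^3))^T=O(N)$. Also $G_t=\mathbf M^{-1}(\Omega_t^{-1}+\Pi_{t+1})\mathbf M^{-1}$, so $\|G_t^{-1}\|\le2N^4$. The matrices $F_t$ and $H_t$ have bounded norm. Assumption 1 thus holds with $\kappa=O(N^4)$.

Expanding the inverse in $\Gamma_t$ gives

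$$
\Pi_t=\Theta_t^\top\big[\Pi_{t+1}-\Pi_{t+1}\Omega_t\Pi_{t+1}+O(\mu^3N^6)\big]\Theta_t.
$$

When this recursion is unrolled, the nonlinear terms contribute $O(T\cdot N^2\cdot\mu^2N^4)=O(\mu N^{-3})$. Consequently,

$$
\mu^{-1}\Pi_t=Y+O(N^{-3})\qquad(t\le\nu), \tag{13}
$$

$$
\mu^{-2}(\Pi_{t+1}-\Pi_t)=Y\Omega_tY+O(N^{-1})\qquad(t<\nu). \tag{14}
$$

**Part (a):** When the $(t+1)$-st vector $a\in\{0,1\}^\nu$ arrives, supply the state $q=(a,0)$, $\dot q=0$ at time $t$. By (12) and (13), the second half of $-\mu^{-1}\mathbf M^{-1}u_t$ is $Za+o(1)$. Rounding gives the integer product, and hence the Boolean product, in $O(N)$ further operations.

**Part (b):** Let $Z$ be the adjacency matrix of a simple graph. By (12), the computed gains give all entries of $\Pi_0,\dots,\Pi_\nu$ with error $O(\varepsilon)=o(\mu^2)$, in $O(N^3)$ operations. The lower right block of $Y\Omega_tY$ is $I+ZZ^\top+ZD_tZ^\top$. Rounding in (14) and subtracting $I+ZZ^\top$ therefore recovers every matrix $ZD_tZ^\top$.

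Entry $(i,j)$ of this matrix counts the common neighbors of vertices $i$, $j$ and $t+1$. The graph has a 4-clique exactly when this count is positive for some triangle $\{i,j,t+1\}$. Checking all triples takes $O(\nu^3)$ operations. ∎
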